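# Second-order and Minimax Guarantees for Worst-class Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A student model can be made robust across classes by distilling a teacher under adaptively chosen class costs. Existing guarantees bound the student's excess worst-class cross-entropy by a term linear in the teacher's $L_1$ error, plus an $O(K^{-1/2})$ term after $K$ rounds. We show that when the costs are updated on a small labeled set, the teacher's error enters at second order and the procedure converges at rate $O(1/K)$. The approximation error becomes $\kappa$, the largest KL divergence between a true class-conditional distribution and the one induced by the teacher. The number of labels needed does not depend on the complexity of the student class. For arbitrary classes with bounded loss, we also obtain a $1/n$ rate in the size of the distillation set. Finally, we determine the minimax excess risk with $m$ classes and $N$ labels per class: it is of order

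$$\kappa+\log m\cdot\min\Big\{1,\ \sqrt{\kappa},\ \sqrt{(\log m)/N}\Big\},$$

and it tends to exactly $\kappa$ as $N\to\infty$.

## 1 Introduction

Knowledge distillation trains a student on the predictions of a teacher (Hinton et al., 2015). Its benefits can be unevenly spread, and the hardest classes may get worse while the average improves (Lukasik et al., 2021). Wang et al. (2022) therefore train the student for its worst class. Their method alternates between a cost-weighted distillation step and an exponentiated gradient (EG) update of the costs.

Their main theorem bounds the student's excess worst-class risk by an approximation error, an estimation error and an optimization error. The first is linear in the teacher's error. The second charges the complexity of the student class to the validation set, which is meant to be small. The third decays as $K^{-1/2}$ and grows with the class imbalance. The theorem also requires a student class that contains the teacher.

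We improve all three terms and remove this requirement. A student fitted under given costs faces two changes of distribution: the true class-conditionals replace the teacher's, and the costs are about to move. For cross-entropy, one inequality pays for both changes in KL divergence. The first payment is a second-order approximation error. The second is absorbed by the EG update, which can then use a constant step size.

Our contributions are as follows.

(i) For self-distillation and for exact fits over convex classes, we bound the approximation error by $\kappa$, with coefficient one. The optimization error is $O(1/K)$, and the validation error is free of the student class (Theorem 3).

(ii) For arbitrary student classes, which need not be convex or contain the teacher, we obtain a squared Hellinger approximation error and $1/n$ and $1/K$ rates (Theorem 6).

(iii) We find the minimax excess risk up to universal constants, with no bound on the loss (Theorem 7). The coefficient of $\kappa$ cannot be lowered, and without validation labels no method has a second-order guarantee.

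**Related Work.** *Worst-class robustness:* The algorithm of Wang et al. (2022) builds on group distributionally robust optimization (DRO) (Sagawa et al., 2020; Narasimhan and Menon, 2021). The closest later guarantee we know is that of Wei et al. (2023) for post-hoc adjustment with labeled validation data. It covers more losses and uncertainty sets than ours, but is again linear in the teacher's $L_1$ error and uses the $K^{-1/2}$ analysis. Thudi and Maddison (2025) solve group DRO by mirror ascent over mixtures, and study the effect of estimated predictors empirically. Equalizing weights and divergence bounds appear in multiple-source adaptation (Mansour et al., 2009; Hoffman et al., 2018), where the benchmark is the loss of the source predictors. Second-order dependence on an estimated model is obtained through debiasing by Dao et al. (2021) for average risk, and by Guo et al. (2025) for a parametric group DRO model.

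*Techniques:* Unit-step multiplicative updates with a $(\log m)/K$ rate go back to Blahut (1972) and Arimoto (1972), and are explained by relative smoothness (Lu et al., 2018). See Aguirre and Ostrovskii (2026) for lower bounds in that framework. With a perfect teacher and exact risks, our rate in $K$ is an instance of this phenomenon. We also use the optimality condition for log-loss over convex classes (Li, 1999), a KL–Hellinger comparison in the style of Birgé and Massart (1998), and fresh samples for the weight updates (Haghtalab et al., 2022). Our step for nonconvex classes adapts star, midpoint and $Q$-aggregation (Audibert, 2007; Dai et al., 2012; Liang et al., 2015; Kanade et al., 2024). One upper bound uses a variant of the Prod update (Cesa-Bianchi et al., 2007).

## 2 Problem Setup

Let $D$ be a distribution on $\mathcal X\times[m]$, with $m\ge2$. It has marginal $D_{\mathcal X}$, class priors $\pi_y>0$ and class probabilities $\eta_y(x)$. Write $P_y$ for the law of $X$ given $Y=y$.

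**Learning objective.** We identify a scorer with its softmax, so a student is a measurable map $q:\mathcal X\to\Delta_m$. Its per-class and worst-class risks are

$$R_y(q)=\mathbb E_{P_y}[-\log q_y(X)],\qquad L^{\rm rob}(q)=\max_y R_y(q).$$

Let $L^*$ be the infimum of $L^{\rm rob}$ over all students. A student is *$B$-bounded* if $q_y(x)\ge e^{-B}$ for all $x,y$. A class $\mathcal F$ is *convex* if it is closed under mixing probabilities.

**Teacher error.** The teacher $p^t:\mathcal X\to\Delta_m$ is fixed and independent of the samples below. Let $\pi^t_y=\mathbb E[p^t_y(X)]\ge 1/Z$. The teacher induces class-conditional distributions

$$dQ_y=\frac{p^t_y}{\pi^t_y}\,dD_{\mathcal X}.$$

With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, we measure its error by

$$\varepsilon=\max_y\|P_y-Q_y\|_1,\qquad \kappa=\max_y{\rm KL}(P_y\|Q_y),\qquad h^2=\max_yH^2(P_y,Q_y).$$

Always $h^2\le\min\{\varepsilon,\kappa\}$. Both $\kappa$ and $h^2$ are second-order quantities: if every ratio $dP_y/dQ_y$ lies in $[1-s,1+s]$, then $\kappa\le s^2$, whereas $\varepsilon$ can be of order $s$.

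## 3 Distillation for Worst-class Performance

For $\lambda\in\Delta_m$, let $Q^\lambda$ be the law of $(X,Y)$ with $Y\sim\lambda$ and $X\mid Y\sim Q_Y$. Define $P^\lambda$ in the same way from the $P_y$. Costs $c\in(0,\infty)^m$ determine weights $\lambda(c)_y\propto c_y\pi^t_y$. The cost-weighted distillation loss on independent inputs $x_1,\dots,x_n\sim D_{\mathcal X}$ is

$$\hat L_c(q)=-\frac1n\sum_{i=1}^n\sum_y c_y\,p^t_y(x_i)\log q_y(x_i).$$

Its expectation is proportional to the cross-entropy of $q$ under $Q^{\lambda(c)}$.

Wang et al. (2022, Theorem 4) consider a class $\mathcal F$ of $B$-bounded students that contains the teacher and is closed under linear transformations. Since arbitrary rescalings cannot all be $B$-bounded, we read this as saying that the rescaled teachers visited by the algorithm lie in $\mathcal F$. Suppose that, with probability $1-\delta$, replacing $D_{\mathcal X}$ by an empirical distribution on $n$ points changes $\mathbb E_{Q_y}[-\log q_y]$ by at most $\Delta(n,\delta)$, for all $y$ and $q\in\mathcal F$. Their bound on the output $\bar q$, with probability $1-\delta$, is

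$$L^{\rm rob}(\bar q)\le\inf_{\mathcal F}L^{\rm rob}+2B\varepsilon+2\Delta(n^{\rm val},\tfrac\delta2)+2\Delta(n,\tfrac\delta2)+4BZ\sqrt{\frac{\log m}{K}}.\tag{1}$$

Here the validation set is labeled by the teacher. Their Appendix C treats true validation labels and obtains the same rates, with an approximation term that is still at least $B\varepsilon$.

## 4 Robust Distillation Algorithms

We keep the alternating scheme of Wang et al. (2022), but take larger steps and use each validation example once. There are $N$ independent validation examples from each $P_y$, where $N$ is a multiple of $K$. By Chernoff's bound, an i.i.d. sample from $D$ of size $n^{\rm val}\ge8\log(m/\delta)/\min_y\pi_y$ supplies at least $n^{\rm val}\min_y\pi_y/2$ examples per class with probability $1-\delta$.

> **Algorithm 1: Single-pass distilled DRO**
>
> **Inputs:** student step $c\mapsto q_c$, initial costs $c^1$, step size $\gamma$, and the validation examples of each class split into $K$ equal batches.
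>
> **For** $k=1,\dots,K$:
> 1. Set $q^k=q_{c^k}$.
> 2. For each $y$, let $\hat R^k_y$ be the mean of $-\log q^k_y(x)$ over the $k$-th batch of class $y$.
> 3. Set $c^{k+1}_y=c^k_y\exp(\gamma\hat R^k_y)$.
>
> **Output:** the logit average $\bar q_y\propto\prod_k(q^k_y)^{1/K}$.

Let $\Lambda$ satisfy $\min_y\lambda(c^1)_y\ge e^{-\Lambda}$, and put $\Gamma=\Lambda+\log(2/\delta)$. We can take $\Lambda=\log m$ if $c^1_y=1/\pi^t_y$, and $\Lambda=\log Z$ if $c^1=\mathbf 1$. Every guarantee below also holds for the arithmetic mean of the $q^k$.

**Student steps.** We use three steps, and assume that the required minimizers exist and are chosen measurably.

*Rescaled teacher:* $q_{c,y}\propto c_yp^t_y$. This minimizes the self-distillation step of Wang et al. (2022). Its *$\rho$-smoothed* version is $(1-\rho)q_c+\rho/m$.

*Exact fit:* $q_c$ minimizes the cross-entropy under $Q^{\lambda(c)}$ over a convex class $\mathcal F$ of $B$-bounded students.

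*Two-stage fit:* for an arbitrary class $\mathcal F$,

$$q'\in\operatorname*{argmin}_{q\in\mathcal F}\hat L_c(q),\qquad q''\in\operatorname*{argmin}_{q\in\mathcal F}\Big\{2\hat L_c\big(\tfrac{q'+q}2\big)+\hat L_c(q)\Big\},\qquad q_c=\tfrac{q'+q''}2.\tag{2}$$

A step has *slack $\xi$ against $\mathcal F$* if

$$\mathbb E_{Q^{\lambda(c)}}\big[q_Y(X)/q_{c,Y}(X)\big]\le e^{\xi}\qquad\text{for all }c\text{ and all }q\in\mathcal F.\tag{3}$$

**Lemma 1.** *Against all students, the rescaled teacher has slack $0$, and its $\rho$-smoothed version has slack $-\log(1-\rho)$. The exact fit has slack $0$ against $\mathcal F$.*

All proofs are in Appendix A.

## 5 Theoretical Analysis

**What does the student need from its teacher?** Bound (1) comes from requiring the distilled and true objectives to agree for every student, which costs a first-order error. We only compare the fitted student with a competitor. Define

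$$\kappa_B=\min\{\kappa,\ B\varepsilon,\ 2(B+1)h^2\}.$$

**Theorem 2.** *Suppose the student step has slack $\xi$ against $\mathcal F$. For all costs $c$ and all $q\in\mathcal F$,*

$$\log\sum_y\lambda(c)_y\,e^{R_y(q_c)}\le L^{\rm rob}(q)+\kappa+\xi.$$

*If $q$ and $q_c$ are $B$-bounded, $\kappa$ can be replaced by $\kappa_B$.*

The left side is the growth of the EG log-potential in one step of size one. Hence no optimization error accumulates from round to round.

**Guarantee for the student.** Our main upper bound follows.

**Theorem 3.** *Suppose the student step has slack $\xi$ against $\mathcal F$ and the iterates are $B$-bounded. Run Algorithm 1 with $\gamma=\min\{1,\sqrt{8N\Gamma}/(BK)\}$. With probability at least $1-\delta$,*

$$L^{\rm rob}(\bar q)\le\inf_{\mathcal F}L^{\rm rob}+\xi+\underbrace{\kappa}_{\text{approximation}}+\underbrace{B\sqrt{2\Gamma/N}}_{\text{estimation}}+\underbrace{\Gamma/K}_{\text{optimization}}.$$

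*If the members of $\mathcal F$ are also $B$-bounded, $\kappa$ can be replaced by $\kappa_B$.*

In the setting of (1), the rescaled teacher gives $\xi=0$. The approximation term $\kappa_B$ is never more than half of $2B\varepsilon$, and it is second order in the teacher's error. The training term disappears, and the validation term does not involve $\mathcal F$. Optimization error $\alpha$ takes $\Gamma/\alpha$ rounds, compared with $16B^2Z^2(\log m)/\alpha^2$ in (1).

The chain rule also gives $\kappa\le\mathcal E/\min_y\pi_y$, where $\mathcal E=\mathbb E\,{\rm KL}(\eta(X)\|p^t(X))$ is the teacher's excess cross-entropy. The student thus inherits the rate $\mathcal E$, where (1) and Pinsker's inequality give $\sqrt{\mathcal E}$.

**Post-hoc adjustment.** Smoothing removes the boundedness assumption and allows comparison with the Bayes risk.

**Corollary 4.** *Use the $\rho$-smoothed rescaled teacher with $\rho=1/(N+1)$, and set $\gamma$ as in Theorem 3 with $B=\log(m(N+1))$. For any teacher and distribution, with probability at least $1-\delta$,*

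$$L^{\rm rob}(\bar q)\le L^*+\kappa+\frac1N+\log(m(N+1))\sqrt{\frac{2\Gamma}N}+\frac\Gamma K.$$

*The same holds if $Q_y$, $\pi^t$, $\kappa$ and $\Lambda$ are defined using any probability measure $\mu$ in place of $D_{\mathcal X}$, provided all $\pi^t_y$ remain positive.*

The last statement matters for teachers trained on balanced or robust objectives. Their ideal form is $p^t_y\propto a_y\eta_y$ (Wang et al., 2022, Theorem 1). If all $a_y>0$, the choice $d\mu\propto\sum_ja_j\eta_j\,dD_{\mathcal X}$ gives $Q_y=P_y$, so our approximation error is zero. The one in (1) is in general positive for these teachers.

**Teacher-labeled validation.** Without true labels, the argument still improves each term of (1). Let $\hat\pi^t_y$ and $\hat Q_y$ be the versions of $\pi^t_y$ and $Q_y$ under the empirical distribution of $n^{\rm val}$ validation inputs.

**Proposition 5.** *In the setting of (1), run Algorithm 1 with the rescaled teacher, $c^1_y=1/\hat\pi^t_y$, $\gamma=1$ and $\hat R^k_y=\mathbb E_{\hat Q_y}[-\log q^k_y]$. With probability at least $1-\delta$,*

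$$L^{\rm rob}(\bar q)\le\inf_{\mathcal F}L^{\rm rob}+B\varepsilon+2\Delta(n^{\rm val},\delta)+\frac{\log m}K.$$

**Arbitrary student classes.** We now drop any relation between the teacher and $\mathcal F$, and fit the student on $n$ unlabeled inputs independent of the validation set. Let $\mathcal M$ be the size of a subset of $\mathcal F$ whose log-probabilities approximate those of every member to within $1/n$ in supremum norm.

**Theorem 6.** *Let $\mathcal F$ be any class of $B$-bounded students, and put $\beta=B+2$. Run Algorithm 1 with step (2) and $\gamma=\min\{1/(33\beta),\sqrt{8N\Gamma}/(BK)\}$. With probability at least $1-2\delta$,*

$$L^{\rm rob}(\bar q)\le\inf_{\mathcal F}L^{\rm rob}+33\beta h^2+\frac{39\beta Z\log(m\mathcal M^2/\delta)}n+B\sqrt{\frac{2\Gamma}N}+\frac{33\beta\Gamma}K.$$

The complexity of $\mathcal F$ is charged only to unlabeled data, and at rate $1/n$. As in (1), the output is an average of fitted students and need not belong to $\mathcal F$.

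**Can any method do better?** Consider learners that receive the teacher, $D_{\mathcal X}$, a bound $\kappa$ on the teacher's error, and $N$ independent examples from each $P_y$. They have no other information about $D$ and may output any student $\hat q$. Let $\mathfrak M(m,\kappa,N)$ be the infimum over learners of the supremum of $\mathbb E L^{\rm rob}(\hat q)-L^*$. The supremum is over instance spaces, distributions and teachers with $\max_y{\rm KL}(P_y\|Q_y)\le\kappa$.

**Theorem 7.** *For all $m\ge2$, $N\ge0$ and $0<\kappa\le\log m$, up to universal constant factors,*

$$\mathfrak M(m,\kappa,N)\asymp\kappa+\log m\cdot\min\Big\{1,\ \sqrt\kappa,\ \sqrt{\frac{\log m}N}\Big\},$$

*where the last entry is infinite for $N=0$. Moreover, $\mathfrak M(m,\kappa,N)\ge\kappa$ for every $N$, and $\lim_{N\to\infty}\mathfrak M(m,\kappa,N)=\kappa$.*

For $\kappa\le1$, this quantifies the value of validation labels. Without them, as in (1), the best possible excess risk has order $\sqrt\kappa\log m$. Labels start to improve the rate at $N\asymp(\log m)/\kappa$. They bring it down to order $\kappa$ at $N\asymp(\log m)^3/\kappa^2$.

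**Scope.** Like (1), our results concern cross-entropy and assume exact minimization in the student step. They do not give corresponding rates for the 0-1 loss. The gain in approximation error is largest when the teacher's errors are small and spread out; for a teacher that is badly wrong on a small set, $h^2$ and $\varepsilon$ can be comparable. We do not claim optimality of the terms in $n$ and $K$.

## A Proofs

We use the Donsker–Varadhan inequality: whenever the left side is defined and ${\rm KL}(P\|Q)<\infty$,

$$\mathbb E_Pg\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^g.\tag{4}$$

If $\phi,\psi$ are densities and $a=\sqrt\phi-\sqrt\psi$, then for any $C>0$, pointwise,

$$(\phi-\psi)g=a^2g+2a\sqrt\psi\,g\le(g+C)a^2+\psi g^2/C.\tag{5}$$

Finally, the normalizer of $\bar q$ is at most one by the AM–GM inequality, so

$$R_y(\bar q)\le\frac1K\sum_kR_y(q^k).\tag{6}$$

The arithmetic mean satisfies (6) by Jensen's inequality.

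### A.1 Proof of Lemma 1

The rescaled teacher $q_c(x)$ is the conditional law of $Y$ given $X=x$ under $Q^{\lambda(c)}$. The left side of (3) therefore equals

$$\mathbb E\sum_{y:\,q_{c,y}(X)>0}q_y(X)\le1.$$

Smoothing leaves each probability at least $1-\rho$ times its original value.

For the exact fit, the function $s\mapsto\mathbb E_{Q^{\lambda(c)}}[-\log((1-s)q_{c,Y}+sq_Y)]$ on $[0,1]$ is minimized at $0$. Boundedness allows differentiation under the expectation. The right derivative at $0$ is $1-\mathbb E[q_Y/q_{c,Y}]$, and it must be nonnegative. ∎

### A.2 Proof of Theorem 2

Assume $\kappa$ and $L^{\rm rob}(q)$ are finite, and put $g_y=\log(q_y/q_{c,y})$. Since $g_y\ge\log q_y$, its $P_y$-expectation is defined. By (4),

$$R_y(q_c)=R_y(q)+\mathbb E_{P_y}g_y\le L^{\rm rob}(q)+\kappa+\log\mathbb E_{Q_y}[q_y/q_{c,y}].$$

Exponentiate, average with weights $\lambda(c)$, and apply (3).

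For the second claim, $|g_y|\le B$. It suffices to show that for $|g|\le B$,

$$\mathbb E_Pg-\log\mathbb E_Qe^g\le\min\{B\|P-Q\|_1,\ 2(B+1)H^2(P,Q)\}.$$

The first bound follows from $\log\mathbb E_Qe^g\ge\mathbb E_Qg$.

For the second, shift $g$ by a constant so that $\mathbb E_Qe^g=1$. The left side is unchanged, and now $g\le2B$. With densities $\phi,\psi$ of $P,Q$, the left side equals

$$\int\big[(\phi-\psi)g-\psi(e^g-1-g)\big].$$

Write $g_\pm=\max\{\pm g,0\}$. We have $e^g-1-g\ge g^2/(2+g_-)$. This is immediate for $g\ge0$, and for $g<0$ it is equivalent to $\tanh(|g|/2)\le|g|/2$. Applying (5) with $C=2+g_-$ bounds the integrand by $(2+g_+)a^2\le2(B+1)a^2$. ∎

### A.3 Proofs of Theorem 3, Corollary 4 and Proposition 5

Write $\lambda^k=\lambda(c^k)$.

**Lemma 8.** *Suppose there are constants $A$ and $\gamma_0>0$ such that, in every round,*

$$\sum_y\lambda^k_y\,e^{\gamma_0R_y(q^k)}\le e^{\gamma_0A}.\tag{7}$$

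*(a) If $\hat R^k_y$ is replaced by $R_y(q^k)$ and $\gamma=\gamma_0$, then*

$$\max_y\frac1K\sum_kR_y(q^k)\le A+\frac\Lambda{\gamma_0K}.$$

*(b) If the iterates are $B$-bounded and $\gamma=\min\{\gamma_0,\sqrt{8N\Gamma}/(BK)\}$, then with probability at least $1-\delta$,*

$$\max_y\frac1K\sum_kR_y(q^k)\le A+\frac\Gamma{\gamma_0K}+B\sqrt{\frac{2\Gamma}N}.$$

*Proof.* Let $W_k=\sum_y\lambda^1_y\exp(\gamma\sum_{j\le k}\hat R^j_y)$, so $W_0=1$. Then

$$\frac{W_k}{W_{k-1}}=\sum_y\lambda^k_ye^{\gamma\hat R^k_y},\qquad\gamma\sum_k\hat R^k_y\le\Lambda+\log W_K\quad\text{for all }y.$$

Part (a) follows from (7).

For (b), Jensen's inequality shows that (7) also holds with $\gamma\le\gamma_0$ in place of $\gamma_0$. The $k$-th batches are independent of $(\lambda^k,q^k)$, and each has size $N/K$. Hoeffding's lemma gives

$$\mathbb E[W_k\mid\text{past}]\le W_{k-1}\exp\Big(\gamma A+\frac{\gamma^2B^2K}{8N}\Big).$$

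By Markov's inequality, with probability at least $1-\delta/2$, for all $y$,

$$\frac1K\sum_k\hat R^k_y\le A+\frac\Gamma{\gamma K}+\frac{\gamma B^2K}{8N}\le A+\frac\Gamma{\gamma_0K}+B\sqrt{\frac\Gamma{2N}}.$$

Next, $\frac1K\sum_k(R_y(q^k)-\hat R^k_y)$ is an average of $N$ martingale differences, each conditionally confined to an interval of length $B$. By the Azuma–Hoeffding inequality, it exceeds $B\sqrt{\Gamma/(2N)}$ with probability at most $e^{-\Gamma}$. Since $\Lambda\ge\log m$, we have $e^{-\Gamma}\le\delta/(2m)$. A union bound finishes the proof. ∎

*Proof of Theorem 3.* Theorem 2 gives (7) with $\gamma_0=1$ and $A=\inf_{\mathcal F}L^{\rm rob}+\kappa+\xi$, or with $\kappa_B$ in the bounded case. Apply Lemma 8(b) and (6). ∎

*Proof of Corollary 4.* The smoothed students are $\log(m(N+1))$-bounded. By Lemma 1, their slack against all students is $\log(1+1/N)\le1/N$, so Theorem 3 applies. Neither the step nor the cost update involves $D_{\mathcal X}$. The proofs of Lemma 1, Theorem 2 and Lemma 8 use it only to define $Q_y$ and $\lambda(c)$, so they apply to any $\mu$. ∎

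*Proof of Proposition 5.* Take $\mu$ to be the empirical validation distribution, and replace both $P_y$ and $Q_y$ by $\hat Q_y$. For this problem, $\kappa=0$, $\Lambda=\log m$, and the algorithm uses exact risks. Write $\hat R_y(q)=\mathbb E_{\hat Q_y}[-\log q_y]$. Theorem 2 and Lemma 8(a) give, for all $q\in\mathcal F$,

$$\max_y\frac1K\sum_k\hat R_y(q^k)\le\max_y\hat R_y(q)+\frac{\log m}K.$$

Losses lie in $[0,B]$. Hence, with probability at least $1-\delta$, we have $|\hat R_y-R_y|\le\Delta(n^{\rm val},\delta)+B\varepsilon/2$ on $\mathcal F$ for all $y$. Apply this to both sides and use (6). ∎

### A.4 Proof of Theorem 6

Fix $q\in\mathcal F$ with $L^{\rm rob}(q)\le\inf_{\mathcal F}L^{\rm rob}+1/n$. Put $w_y=p^t_y/\pi^t_y\in[0,Z]$. For costs $c$, write $\lambda=\lambda(c)$ and $g(x,y)=\log(q_y(x)/q_{c,y}(x))$, so $|g|\le B$. Define the positive linear functional

$$\hat{\mathbb E}f=\frac1n\sum_i\sum_y\lambda_yw_y(x_i)f(x_i,y).$$

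Then $\hat L(\cdot):=\hat{\mathbb E}[-\log(\cdot)]$ is a positive multiple of $\hat L_c$.

**Step 1: an empirical inequality.** For students $u,v$, let $d(u,v)=\hat{\mathbb E}\log\cosh(\frac12\log(u/v))$. Then

$$\hat L\big(\tfrac{u+v}2\big)=\tfrac12\hat L(u)+\tfrac12\hat L(v)-d(u,v).$$

Thus $q''$ minimizes $\hat L(\cdot)-d(q',\cdot)$ over $\mathcal F$. Using also $\hat L(q')\le\hat L(q)$,

$$\begin{aligned}\hat L(q_c)&=\tfrac12\hat L(q')+\tfrac12\big[\hat L(q'')-d(q',q'')\big]-\tfrac12d(q',q'')\\&\le\hat L(q)-\tfrac12\big[d(q',q)+d(q',q'')\big].\end{aligned}$$

Integrating $\tanh z\ge z/(1+z)$, valid for $z\ge0$, gives $\log\cosh z\ge z^2/(2+2|z|)$. So $\log\cosh(z/2)\ge z^2/(4\beta)$ for $|z|\le B$. Since $q_c$ lies between $q'$ and $q''$,

$$g^2\le2\log^2(q/q')+2\log^2(q'/q'').$$

Combining these facts yields

$$\hat{\mathbb E}\big[g+g^2/(16\beta)\big]\le0.\tag{8}$$

**Step 2: concentration, uniformly in the costs.** Fix a class $y$ and a midpoint $\tilde q$ of two members of the net. Put

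$$f=\log(q_y/\tilde q_y),\qquad u=f+\frac{f^2}{16\beta},\qquad\tau=\frac1{37\beta Z}.$$

Then $|u|\le\frac{17}{16}|f|$ and $|\tau w_yu|\le1$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\log\mathbb E_{D_{\mathcal X}}e^{-\tau w_yu}\le-\tau\mathbb E_{Q_y}u+\tau^2Z\big(\tfrac{17}{16}\big)^2\mathbb E_{Q_y}f^2\le-\tau\,\mathbb E_{Q_y}\Big[f+\frac{f^2}{32\beta}\Big].$$

Apply Markov's inequality and a union bound over at most $m\mathcal M^2$ choices of $(y,\tilde q)$. With probability at least $1-\delta$, all of them satisfy

$$\mathbb E_{Q_y}\Big[f+\frac{f^2}{32\beta}\Big]\le\frac1n\sum_iw_y(x_i)u(x_i)+\frac{37\beta Z\log(m\mathcal M^2/\delta)}n.$$

Every midpoint of two members of $\mathcal F$ is within $1/n$, in log-probability, of such a $\tilde q$. Both quadratics in $f$ are $\frac98$-Lipschitz on $[-B,B]$. Extending the inequality to all midpoints therefore costs at most

$$\frac{9(1+Z)}{8n}\le\frac{\beta Z\log(m\mathcal M^2/\delta)}n,$$

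where we used $Z\ge m\ge2$ and $B\ge\log m$. Average over $y$ with weights $\lambda$ and apply (8). On this event, for all $c$ simultaneously,

$$\mathbb E_{Q^\lambda}\big[g+g^2/(32\beta)\big]\le\zeta:=\frac{38\beta Z\log(m\mathcal M^2/\delta)}n.$$

**Step 3: change of measure.** Let $\nu\in\Delta_m$. Integrating (5) with $C=32\beta$ gives

$$\mathbb E_{P^\nu}g\le\zeta+33\beta H^2(P^\nu,Q^\lambda).$$

Expanding the Hellinger distance and using $H^2\le{\rm KL}$,

$$H^2(P^\nu,Q^\lambda)=H^2(\nu,\lambda)+\sum_y\sqrt{\nu_y\lambda_y}\,H^2(P_y,Q_y)\le{\rm KL}(\nu\|\lambda)+h^2.$$

With $\gamma_0=1/(33\beta)$, we obtain

$$\sum_y\nu_yR_y(q_c)-\frac{{\rm KL}(\nu\|\lambda)}{\gamma_0}\le A:=L^{\rm rob}(q)+\zeta+33\beta h^2.$$

The choice $\nu_y\propto\lambda_ye^{\gamma_0R_y(q_c)}$ turns this into (7). Apply Lemma 8(b) conditionally on the training inputs, and then (6). The extra $1/n$ from the choice of $q$ is absorbed by replacing $38$ with $39$. ∎

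### A.5 Proof of Theorem 7: upper bounds

The uniform student has excess risk at most $\log m$. It remains to prove the bound $O(\sqrt\kappa\log m)$ for $\kappa\le1$, and the bound $O(\kappa+\log m\sqrt{(\log m)/N})$ for $N\ge\log m$.

Both learners below maintain weights with $w^1_y=1/m$. Write $W^k=\sum_yw^k_y$ and $\lambda^k=w^k/W^k$. In round $k$ they use the rescaled teacher with costs $\lambda^k_y/\pi^t_y$, possibly smoothed with $\rho\le1/2$. They output the logit average.

Fix a round, and write $\lambda=\lambda^k$, $\ell=-\log q^k_Y(X)$ and $u=(\ell-\log2m)_+$. The student is at least half the conditional law of $Y$ under $Q^\lambda$, so $\mathbb E_{Q^\lambda}e^\ell\le2m$. As $u^2e^{-u/2}\le3$, we have

$$\mathbb E_{Q^\lambda}e^u\le2,\qquad\mathbb E_{Q^\lambda}[u^2e^{u/2}]\le6,\qquad\ell^2\le2\log^2(2m)+2u^2.\tag{9}$$

Also ${\rm KL}(P^\lambda\|Q^\lambda)\le\kappa$. Theorem 2 and Jensen's inequality give

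$$\mathbb E_{P^\lambda}\ell\le L^*+\kappa+\xi.\tag{10}$$

**Without labels.** Let $\kappa\le1$ and $\tau=\sqrt\kappa/(2\log2m)\le1/2$. Use no smoothing, so $\xi=0$, and update

$$w^{k+1}_y=w^k_y\,\mathbb E_{Q_y}\big[(q^k_y)^{-\tau}\big].$$

Since $e^{\tau\ell}\le e^{1/2}e^{u/2}$, (9) gives $\mathbb E_{Q^\lambda}[\ell^2e^{\tau\ell}]\le V$ in every round, for a constant $V=O(\log^2m)$. By Taylor's theorem,

$$\log\mathbb E_{Q^\lambda}e^{\pm\tau\ell}\le\pm\tau\mathbb E_{Q^\lambda}\ell+\tau^2V/2.$$

The minus sign and (4) give $\tau\mathbb E_{Q^\lambda}\ell\le\tau\mathbb E_{P^\lambda}\ell+\kappa+\tau^2V/2$. The plus sign and (10) then give

$$\log(W^{k+1}/W^k)\le\tau(L^*+\kappa)+\kappa+\tau^2V.$$

Applying (4) within class $y$ gives $\tau R_y(q^k)\le\kappa+\log(w^{k+1}_y/w^k_y)$. Sum over $k$, and use $w^{K+1}_y\le W^{K+1}$ and (6):

$$L^{\rm rob}(\bar q)\le L^*+\kappa+\frac{2\kappa}\tau+\tau V+\frac{\log m}{\tau K}.$$

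For $K\ge(\log m)/\kappa$, the excess risk is $O(\sqrt\kappa\log m)$.

**With labels.** Let $N\ge\log m$, and set

$$K=N,\qquad\rho=\frac1{N+1},\qquad B=\log(m(N+1)),\qquad\tau=\frac1{5\sqrt{N\log m}}.$$

Then $\xi\le1/N$. Also $\tau B\le1/2$, since $\log m\le\sqrt{N\log m}$ and $\log(N+1)\le\sqrt N$. Let $\ell^k_y$ be the loss of $q^k$ on the $k$-th example of class $y$, and update

$$w^{k+1}_y=\frac{w^k_y}{1-\tau\ell^k_y}.$$

Apply (4) to $g=u^2/(2B)$, which satisfies $g\le u/2$. Since $e^g-1\le ge^g$, (9) gives $\mathbb E_{P^\lambda}u^2\le2B\kappa+6$. Hence

$$\mathbb E_{P^\lambda}\ell^2\le V':=2\log^2(2m)+12+4B\kappa.$$

The inequality $1/(1-z)\le1+z+2z^2$ on $[0,1/2]$, together with (10), implies

$$\log\mathbb EW^{N+1}\le N\big[\tau(L^*+\kappa+1/N)+2\tau^2V'\big].$$

Let $M_y=\prod_k(1-\tau\ell^k_y)e^{\tau R_y(q^k)}$. Each factor is positive and has conditional mean at most one, because $(1-z)e^z\le1$. So $\mathbb EM_y\le1$. By (6),

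$$\tau NL^{\rm rob}(\bar q)\le\max_y\log(mw^{N+1}_yM_y)\le\log(mW^{N+1})+\log\sum_yM_y.$$

Taking expectations and using Jensen's inequality,

$$\mathbb EL^{\rm rob}(\bar q)-L^*\le(1+8\tau B)\kappa+\frac1N+\tau\big(4\log^2(2m)+24\big)+\frac{2\log m}{\tau N}.$$

This is at most $5\kappa+O(\log m\sqrt{(\log m)/N})$. As $N\to\infty$, we have $\tau B\to0$, and the bound tends to $\kappa$. ∎

### A.6 Proof of Theorem 7: lower bounds

We prove the two terms separately; their maximum is at least half their sum.

**The term $\kappa$.** Identify the classes with $\mathbb Z_m$. Choose $v\in\Delta_m$ with Shannon entropy $\log m-\kappa$. Let $D_{\mathcal X}$ be uniform on $[T]\times\mathbb Z_m$, and let the teacher always predict the uniform distribution. Draw independent uniform shifts $\sigma_1,\dots,\sigma_T\in\mathbb Z_m$, and set

$$\eta_y(i,j)=v_{y-j-\sigma_i}.$$

Then $\pi_y=1/m$, $Q_y=D_{\mathcal X}$ and ${\rm KL}(P_y\|Q_y)=\kappa$. Also $L^*\le L^{\rm rob}(\eta)=\log m-\kappa$.

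The sample meets at most $mN$ of the rows $i\in[T]$. Given the sample, the shifts of the other rows remain uniform. On those rows, every student has posterior expected cross-entropy at least $\log m$. Worst-class risk is at least average risk, so

$$\mathbb EL^{\rm rob}(\hat q)\ge(1-mN/T)\log m.$$

Letting $T\to\infty$ gives $\mathfrak M\ge\kappa$. Together with Appendix A.5, this also proves the limit.

**The second term.** Put $s=\lceil\sqrt m\rceil$ and $r=\lfloor m/s\rfloor$. Since $r\ge\max\{1,\sqrt m/4\}$, we have $\log(2r)\ge\frac14\log m$. Set

$$\theta=\tfrac14\min\Big\{1,\sqrt\kappa,\sqrt{\log(2r)/N}\Big\},\qquad\alpha=\theta\log s.$$

It suffices to prove a lower bound of order $\alpha$.

*Construction.* Form $r$ disjoint groups of $s$ classes. In each group $i$, independently choose a uniformly random class $J_i$. Let $\mathcal X=\{z_1,\dots,z_r\}\cup[m]$. For $y$ in group $i$, set

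$$a_y=\tfrac12+\theta\,\mathbf 1\{y=J_i\},\qquad P_y(z_i)=a_y,\qquad P_y(y)=1-a_y.$$

For an ungrouped class, set $a_y=0$ and $P_y(y)=1$. Take $\pi_y\propto1/(1-a_y)$. Then $D_{\mathcal X}$ does not depend on the $J_i$.

The teacher predicts class $y$ with certainty at the point $y$, and is uniform on group $i$ at $z_i$. For $y$ in group $i$, the odds $Q_y(z_i)/Q_y(y)$ equal the group average of $a_j/(1-a_j)$. Thus $Q_y(z_i)\in[\frac12,\frac12+\theta]$. Bounding KL by $\chi^2$ gives ${\rm KL}(P_y\|Q_y)\le\frac{16}3\theta^2\le\kappa$. Ungrouped classes have $Q_y=P_y$.

*A good student shortlists every $J_i$.* Define $L_0$ by

$$v_++(s-1)v_-=1,\qquad v_+=e^{-L_0/(1/2+\theta)},\qquad v_-=e^{-2L_0}.$$

Consider the student that is correct on $[m]$ and, at $z_i$, gives mass $v_+$ to $J_i$ and $v_-$ to the other classes of the group. Its worst-class risk is $L_0$, so $L^*\le L_0$.

Since $sv_-\le1$, we have $L_0\ge\frac12\log s$. Hence

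$$\frac{v_+}{v_-}=\exp\Big(\frac{4\theta L_0}{1+2\theta}\Big)\ge e^\alpha,\qquad v_+-v_-\ge\frac{e^\alpha-1}{e^\alpha+s-1}\ge\frac{e^\alpha-1}{2s}.$$

For a student $q$, define a list $S_i$ as follows. If $q_y(z_i)<e^{-\alpha/16}v_-$ for some $y$ in group $i$, the list is empty. Otherwise it contains the classes $y$ of the group with $q_y(z_i)\ge e^{-\alpha/16}v_+$.

Since $R_y(q)\ge-a_y\log q_y(z_i)$ and $a_y\ge\frac12$,

$$L^{\rm rob}(q)\le L_0+\alpha/32\quad\Longrightarrow\quad J_i\in S_i\text{ for every }i.\tag{11}$$

If $S_i$ is nonempty, summing the probabilities at $z_i$ gives

$$(|S_i|-1)(v_+-v_-)\le e^{\alpha/16}-1\le\frac{e^\alpha-1}{16}.$$

Therefore $|S_i|\le1+s/8\le5s/8$.

*Some list misses.* Consider one group. Let $\mathbb P_j$ be the law of its data when its hidden class is $j$, and let $\mathbb P_0$ be the law when all its $a_y$ equal $\frac12$. For any event $E$, Cauchy–Schwarz gives

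$$\mathbb P_0(E)^2\le\mathbb P_j(E)\,\mathbb E_0\frac{d\mathbb P_0}{d\mathbb P_j}=\mathbb P_j(E)(1-4\theta^2)^{-N}\le2r\,\mathbb P_j(E).$$

The last step uses $-\log(1-4\theta^2)\le\frac{16}3\theta^2$ and the choice of $\theta$.

Any data-dependent list $S$ of size at most $5s/8$ satisfies $\frac1s\sum_j\mathbb P_0(j\notin S)\ge\frac38$. By Jensen's inequality,

$$\frac1s\sum_j\mathbb P_j(j\notin S)\ge\frac{(3/8)^2}{2r}\ge\frac1{15r}.$$

Let $\omega_i$ be the largest posterior probability that $J_i$ lies in a set of size at most $5s/8$. The last display shows that $\mathbb E\omega_i\le1-1/(15r)$. Each $\omega_i$ depends only on the data of group $i$, so the $\omega_i$ are independent. The $J_i$ are also independent given all the data. Thus, for any learner,

$$\mathbb P(J_i\in S_i\text{ for all }i)\le\prod_i\mathbb E\omega_i\le e^{-1/15}.$$

Excess risk is nonnegative, so (11) yields

$$\mathfrak M(m,\kappa,N)\ge(1-e^{-1/15})\,\frac\alpha{32}\gtrsim\log m\cdot\min\Big\{1,\sqrt\kappa,\sqrt{\frac{\log m}N}\Big\}.\qquad∎$$
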